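# A Short Proof of Posterior Consistency for Semi-Supervised Regression on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertozzi, Hosseini, Li, Miller and Stuart proved that the posterior of Bayesian semi-supervised regression on a nearly disconnected graph contracts around the ground truth. Their rate depends on the label noise $\gamma$ and on the size $\epsilon$ of the weights between clusters, and their proof rests on perturbation theory for the eigenvalues and eigenspaces of the graph Laplacian. We give a short, self-contained proof that needs neither. The variance is controlled by one inequality between positive semi-definite matrices, and the bias by one inequality between scalar functions. The resulting estimate implies the original one and holds for every length-scale of the prior. As a by-product, choosing the length-scale from the noise level alone lowers the floor in the error bound from $\epsilon^{\min\{1,\alpha\}}$ to its square, where $\alpha$ is the regularity of the prior.

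## 1. Introduction

In semi-supervised regression (SSR) one observes noisy labels at a few vertices of a weighted graph and seeks the labels of all the others. The Bayesian version of this problem uses the graph Laplacian to build a Gaussian prior, which is then conditioned on the observations. Suppose that the graph consists of loosely coupled clusters, that the true labels respect those clusters, and that every cluster has been observed. One then expects the posterior to sit close to the truth. Bertozzi, Hosseini, Li, Miller and Stuart [3] made this expectation quantitative, and the purpose of this article is to give a simpler proof of their theorem. The next three subsections discuss earlier work, fix the model, and summarize the result and the method.

### 1.1. Relevant Literature

Gaussian fields on graphs were brought to semi-supervised learning by Zhu, Ghahramani and Lafferty [11]. The survey [5] covers the Bayesian theory, and [9] obtains contraction rates as the amount of data grows. Here, as in [3], the vertex set and the labeled set are fixed, and the graph is a small perturbation of a disconnected one. This model of clustering was used by Ng, Jordan and Weiss [8], and its spectral theory was developed by Hoffmann, Hosseini, Ren and Stuart [6].

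The closest work is [3], which contains the only earlier proof of the theorem that we know. That proof bounds the posterior precision from below by dividing test vectors into two cases, according to the size of their projection onto the cluster indicators. To pass to the perturbed graph it imports four facts from [6]:

- a power series expansion of the Laplacian;
- upper bounds on its small eigenvalues;
- a lower bound on the next eigenvalue;
- a Davis–Kahan type comparison of eigenspaces.

Our proof uses neither the case division nor these facts.

We do keep the opening step of [3]. It splits the error into bias, variance and posterior spread, bounds the variance by the spread, and expresses the bias through the prior precision. This reduction is standard for linear Gaussian inverse problems; see [7] and [1, Eq. (3) and Prop. 2.1].

Our other tools are also classical. That a penalty and an observation operator are jointly coercive is the complementation condition of Tikhonov regularization [4, Ch. 8]. For a connected graph with Laplacian $L$ and sampling matrix $H$, Bai et al. [2, Sec. III and Prop. 1] observe that $H^TH+\mu L$ is positive definite and bound the reconstruction error through its least eigenvalue. Tyagi [10] estimates such eigenvalues in terms of the Fiedler value of the graph. For $\alpha\le1$, our bias estimate is a form of the interpolation inequality for fractional powers [4, Ch. 2]. What we add is the observation that these tools give the whole theorem of [3], uniformly as the graph disconnects.

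### 1.2. Problem Setup

We follow the notation of [3]. The vertex set is $Z=\{1,\dots,N\}$, and labels in $\mathbb R^M$ are observed on a subset $Z'$ of size $J$. Let $H\in\mathbb R^{J\times N}$ be the matrix that restricts a vector to $Z'$. The data are

$$
Y=U^\dagger H^T+\gamma\eta, \tag{1.1}
$$

where $U^\dagger\in\mathbb R^{M\times N}$ is the ground truth, $\gamma>0$, and the entries of $\eta\in\mathbb R^{M\times J}$ are independent standard Gaussians. Section 2 constructs a posterior $\mu^Y$ that depends on an inverse length-scale $\tau>0$ and a regularity parameter $\alpha>0$. Its error is measured in the Frobenius norm by

$$
\mathcal I:=\mathbb E_{Y|U^\dagger}\,\mathbb E_{U\sim\mu^Y}\|U-U^\dagger\|_F^2. \tag{1.2}
$$

The problem is to bound $\mathcal I$ when $\gamma$ is small and the weights between clusters are $\mathcal O(\epsilon)$.

### 1.3. Main Contributions

The following statement is informal. Theorem 3.5 and Corollary 3.9 make it precise.

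**Main Theorem.** *Let the graph be an $\mathcal O(\epsilon)$ perturbation of a graph with $K$ connected components, each containing a labeled vertex. Let the rows of $U^\dagger$ be linear combinations of the degree-weighted indicators of these components. Fix $\alpha>0$ and take $\tau^{\max\{2,2\alpha\}}$ proportional to $\epsilon$. Then, for small $\epsilon$ and all $\gamma>0$,*

$$
\mathcal I\le\Xi\max\{\gamma^2,\epsilon^{\min\{1,\alpha\}}\},
$$

*with $\Xi$ independent of $\epsilon$ and $\gamma$. If instead $\tau^{2\alpha}=\gamma^2$, then*

$$
\mathcal I\le\Xi\max\{\gamma^2,\epsilon^{2\min\{1,\alpha\}}\}.
$$

The first bound is the Main Theorem of [3], and we also recover the estimate for general $\tau$ from which it is derived there. The second bound comes from the same argument at no extra cost.

Write $L_\epsilon$ for the Laplacian of the perturbed graph. The proof has two ingredients.

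- **Variance.** The posterior precision dominates $(L_\epsilon^\alpha+H^TH)/\max\{\gamma^2,\tau^{2\alpha}\}$. The matrix in the numerator contains neither $\gamma$ nor $\tau$, and it is positive definite at $\epsilon=0$. Continuity alone therefore handles the perturbation.
- **Bias.** Each row $\mathbf u$ of $U^\dagger$ satisfies $|L_\epsilon\mathbf u|=\mathcal O(\epsilon)$. The prior precision is a function of $L_\epsilon$, and once that function is bounded by an affine one, nothing else about $\mathbf u$ is needed.

Section 2 recalls the Bayesian model. Section 3 states the assumptions and derives the theorem from three short lemmata, which are proved in Appendix A. Section 4 contains closing comments.

## 2. Bayesian Formulation of SSR

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the operator norm. For symmetric matrices, $P\succeq Q$ means that $P-Q$ is positive semi-definite. Powers of positive semi-definite matrices are defined by diagonalization. The $m$-th rows of $U,U^\dagger,Y,\eta$, regarded as column vectors, are $\mathbf u_m,\mathbf u_m^\dagger,\mathbf y_m,\boldsymbol\eta_m$.

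### 2.1. The Likelihood

By (1.1), the negative log-likelihood is, up to an additive constant,

$$
\frac1{2\gamma^2}\sum_{m=1}^M|H\mathbf u_m-\mathbf y_m|^2 .
$$

We put $B:=H^TH$. This is the orthogonal projection onto the vectors supported in $Z'$.

### 2.2. The Prior

Let $W=(w_{ij})$ be a symmetric matrix of non-negative weights, with degrees $d_i=\sum_jw_{ij}$ and $D=\operatorname{diag}(d_i)$. For a fixed $p\in\mathbb R$ the graph Laplacian is

$$
L=D^{-p}(D-W)D^{-p}. \tag{2.1}
$$

When $p\ne0$ the degrees are understood to be positive, so that $D^{p}$ and $D^{-p}$ are defined. When $p=0$ both matrices are the identity. The Laplacian is positive semi-definite, since

$$
\langle\mathbf v,L\mathbf v\rangle=\frac12\sum_{i,j}w_{ij}\bigl(d_i^{-p}v_i-d_j^{-p}v_j\bigr)^2. \tag{2.2}
$$

Under the prior, the rows of $U$ are independent centered Gaussians with covariance $C_\tau=\tau^{2\alpha}(L+\tau^2I)^{-\alpha}$. We work with the precision

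$$
A:=C_\tau^{-1}=(I+\tau^{-2}L)^\alpha. \tag{2.3}
$$

### 2.3. The Posterior

Multiplying prior and likelihood and completing the square shows that, under $\mu^Y$, the rows are independent with

$$
\mathbf u_m\sim\mathcal N\bigl(\gamma^{-2}C^\ast H^T\mathbf y_m,\;C^\ast\bigr),\qquad C^\ast:=(A+\gamma^{-2}B)^{-1}. \tag{2.4}
$$

The definition of $C^\ast$ can be rewritten as

$$
\gamma^{-2}C^\ast B=I-C^\ast A. \tag{2.5}
$$

## 3. Consistency of Bayesian SSR

The four assumptions below are those of [3, Sec. 3]. Subsection 3.1 extracts the two facts that we need about the disconnected graph. Subsection 3.2 then treats $\epsilon=0$ and $\epsilon>0$ in a single theorem.

### 3.1. Disconnected Graph

Let $G_0=\{Z,W_0\}$ be a weighted graph with degree matrix $D_0$ and Laplacian $L_0$. Partition $Z$ into clusters $\widetilde Z_1,\dots,\widetilde Z_K$ with indicator vectors $\mathbf 1_k$, and set

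$$
\bar{\boldsymbol\chi}_k:=\frac{D_0^p\mathbf 1_k}{|D_0^p\mathbf 1_k|}.
$$

**Assumption 3.1.** The matrix $W_0$ is block diagonal with respect to the partition. There is $\theta>0$ such that, for each $k$, we have $\langle\mathbf v,L_0\mathbf v\rangle\ge\theta|\mathbf v|^2$ whenever $\mathbf v$ is supported in $\widetilde Z_k$ and orthogonal to $\bar{\boldsymbol\chi}_k$.

**Assumption 3.2.** The labeled set $Z'$ meets every cluster.

**Assumption 3.3.** Every $\mathbf u_m^\dagger$ lies in $\operatorname{span}\{\bar{\boldsymbol\chi}_1,\dots,\bar{\boldsymbol\chi}_K\}$.

By (2.2) and Assumption 3.1, this span is exactly $\ker L_0$. The two facts we need are

$$
L_0\mathbf u_m^\dagger=0\quad\text{for all }m,\qquad\qquad\lambda:=\lambda_{\min}(L_0^\alpha+B)>0. \tag{3.1}
$$

The first restates Assumption 3.3. For the second, suppose that $\langle\mathbf v,(L_0^\alpha+B)\mathbf v\rangle=0$. Both summands are positive semi-definite, so $\mathbf v\in\ker L_0^\alpha=\ker L_0$ and $\mathbf v$ vanishes on $Z'$. Write $\mathbf v=\sum_kc_k\bar{\boldsymbol\chi}_k$. Evaluating at a labeled vertex of $\widetilde Z_k$ gives $c_k=0$, and hence $\mathbf v=0$.

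### 3.2. Weakly Connected Graph

We now perturb $G_0$ to a graph $G_\epsilon=\{Z,W_\epsilon\}$.

**Assumption 3.4.** The weights have the form $W_\epsilon=W_0+\sum_{h\ge1}\epsilon^hW^{(h)}$. The matrices $W^{(h)}$ are symmetric, have zero diagonal, and satisfy $\sup_h\|W^{(h)}\|_2<\infty$. Their entries are non-negative wherever the corresponding entry of $W_0$ is zero.

From here on $L_\epsilon$ is the Laplacian of $G_\epsilon$, and $A$, $C^\ast$ and $\mathcal I$ are formed with $L=L_\epsilon$. We abbreviate

$$
\rho:=\max\{\gamma^2,\tau^{2\alpha}\},\qquad\delta:=\epsilon^{\min\{1,\alpha\}}.
$$

**Theorem 3.5.** *Let Assumptions 3.1–3.4 hold and fix $\alpha>0$. There are constants $\epsilon_0\in(0,1)$ and $\Xi>0$, independent of $U^\dagger$, such that for all $\epsilon\in[0,\epsilon_0]$ and all $\gamma,\tau>0$,*

$$
\mathcal I\le\Xi\,\rho\left(1+\rho\Bigl(1+\frac{\delta}{\tau^{2\alpha}}\Bigr)^2\|U^\dagger\|_F^2\right). \tag{3.2}
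$$

No relation between $\epsilon$ and $\tau$ is required. For each fixed $\alpha$, the case $\epsilon=0$ is the estimate for disconnected graphs in [3, Sec. 3.1].

#### 3.2.1. Proof of Theorem 3.5

Insert $\mathbf y_m=H\mathbf u_m^\dagger+\gamma\boldsymbol\eta_m$ into (2.4) and use (2.5). The error of a posterior sample can then be written as

$$
\mathbf u_m-\mathbf u_m^\dagger=-C^\ast A\mathbf u_m^\dagger+\gamma^{-1}C^\ast H^T\boldsymbol\eta_m+(C^\ast)^{1/2}\boldsymbol\xi_m,
$$

where $\boldsymbol\xi_m$ is a standard Gaussian vector independent of $\eta$. This error has mean $-C^\ast A\mathbf u_m^\dagger$. By (2.5) again, its covariance is

$$
\gamma^{-2}C^\ast BC^\ast+C^\ast=2C^\ast-C^\ast AC^\ast\preceq2C^\ast .
$$

Since $\operatorname{Tr}C^\ast\le N\|C^\ast\|_2$, summing second moments over $m$ gives

$$
\mathcal I\le2MN\|C^\ast\|_2+\sum_{m=1}^M|C^\ast A\mathbf u_m^\dagger|^2. \tag{3.3}
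$$

It remains to bound $\|C^\ast\|_2$ and $|A\mathbf u_m^\dagger|$. The following lemmata do this under the hypotheses of the theorem. They are proved in Appendix A.

**Lemma 3.6.** *There are $\epsilon_1\in(0,1)$ and $\kappa>0$ such that $L_\epsilon\succeq0$ and $\|L_\epsilon-L_0\|_2\le\kappa\epsilon$ for all $\epsilon\in[0,\epsilon_1]$.*

In particular, the spectra of these matrices lie in $[0,\Lambda]$, where $\Lambda:=\max\{1,\|L_0\|_2+\kappa\}$.

**Lemma 3.7.** *There is $\epsilon_0\in(0,\epsilon_1]$ such that $\|C^\ast\|_2\le2\rho/\lambda$ for all $\epsilon\in[0,\epsilon_0]$ and all $\gamma,\tau>0$.*

**Lemma 3.8.** *If $L_0\mathbf u=0$, then for all $\epsilon\in[0,\epsilon_1]$ and all $\tau>0$,*

$$
|A\mathbf u|\le(2\Lambda)^\alpha(1+\kappa)\Bigl(1+\frac\delta{\tau^{2\alpha}}\Bigr)|\mathbf u|.
$$

Use $|C^\ast A\mathbf u_m^\dagger|\le\|C^\ast\|_2\,|A\mathbf u_m^\dagger|$ in (3.3) and apply the last two lemmata. This yields (3.2) with

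$$
\Xi=\max\left\{\frac{4MN}{\lambda},\ \frac{4(2\Lambda)^{2\alpha}(1+\kappa)^2}{\lambda^2}\right\}.\qquad\square
$$

We now read off the statements announced in the introduction. Parts (i) and (ii) below are the theorem and the corollary of [3, Sec. 3.2]. The condition $\Xi_1\epsilon<\tau^2$ in (i) is implicit there, since it makes the base of the power in $R$ positive.

**Corollary 3.9.** *In the setting of Theorem 3.5, let $0<\epsilon\le\epsilon_0$ and $\gamma>0$.*

*(i) For any $\Xi_1\ge0$ and any $\tau>0$ with $\Xi_1\epsilon<\tau^2$,*

$$
\mathcal I\le4\Xi R\bigl(1+RS^2\|U^\dagger\|_F^2\bigr),
$$

*where*

$$
R:=\max\left\{\gamma^2,\Bigl(\frac{\tau^2}{1-\Xi_1\epsilon/\tau^2}\Bigr)^{\alpha}\right\},\qquad S:=\epsilon+\frac\epsilon{\tau^{2\alpha}}+\Bigl(1+\frac\epsilon{\tau^2}\Bigr)^\alpha .
$$

*(ii) If $\tau^{\max\{2,2\alpha\}}=b\epsilon$ for a fixed $b>0$, then $\mathcal I\le\Xi_2\max\{\gamma^2,\epsilon^{\min\{1,\alpha\}}\}$.*

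*(iii) If $\tau^{2\alpha}=\gamma^2$, then $\mathcal I\le\Xi_3\max\{\gamma^2,\epsilon^{2\min\{1,\alpha\}}\}$.*

*The constants $\Xi_2$ and $\Xi_3$ do not depend on $\epsilon$ or $\gamma$.*

*Proof.* The ratio $\delta/\tau^{2\alpha}$ equals $\epsilon/\tau^{2\alpha}$ if $\alpha\ge1$, and $(\epsilon/\tau^2)^\alpha$ if $\alpha\le1$. In both cases $1+\delta/\tau^{2\alpha}\le2S$. Since also $\rho\le R$, (3.2) gives (i).

For the other two parts, first let $\gamma\le1$. In (ii), $\tau^{2\alpha}=b^{\min\{1,\alpha\}}\delta$. Thus the outer bracket in (3.2) is bounded, and $\rho$ is at most a constant times $\max\{\gamma^2,\delta\}$. In (iii), the right side of (3.2) equals $\Xi\bigl(\gamma^2+(\gamma^2+\delta)^2\|U^\dagger\|_F^2\bigr)$, and $(\gamma^2+\delta)^2\le2\gamma^2+2\delta^2$.

Now let $\gamma>1$. Since $A\succeq I$, we have $\|C^\ast\|_2\le1$, and (2.5) gives $\|C^\ast A\|_2\le2$. Then (3.3) shows that $\mathcal I\le2MN+4\|U^\dagger\|_F^2$, which is at most a constant times $\gamma^2$. $\square$

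**Remark 3.10.** Part (iii) uses the freedom to take $\tau^2\ll\epsilon$. With $\tau^{2\alpha}=\gamma^2$, the estimate of [3] applies only while $\gamma^2>(\Xi_1\epsilon)^\alpha$, for the positive constant $\Xi_1$ obtained there. It therefore does not allow $\gamma\to0$ on a fixed weakly connected graph. Part (iii) is consistent with the floor $\epsilon^{\min\{1,\alpha\}}$ observed in [3, Sec. 4], because those experiments choose $\tau$ as in (ii). $\Diamond$

**Remark 3.11.** The proof needs only $\lambda>0$, but $\lambda$ can also be bounded by the quantities that appear in the constants of [3]. Let $\zeta$ be the smallest nonzero entry of any $\bar{\boldsymbol\chi}_k$. Work on one cluster, with unit null vector $\boldsymbol\chi$, and let $\mathbf e$ be the coordinate vector of a labeled vertex. The corresponding block of $L_0^\alpha+B$ dominates

$$
\min\{1,\theta^\alpha\}\,(I-\boldsymbol\chi\boldsymbol\chi^T+\mathbf e\mathbf e^T).
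$$

The matrix $\boldsymbol\chi\boldsymbol\chi^T-\mathbf e\mathbf e^T$ has rank at most two, trace zero and squared Frobenius norm $2-2\langle\boldsymbol\chi,\mathbf e\rangle^2$. Its largest eigenvalue is therefore $(1-\langle\boldsymbol\chi,\mathbf e\rangle^2)^{1/2}\le1-\zeta^2/2$. Hence $\lambda\ge\frac12\zeta^2\min\{1,\theta^\alpha\}$. $\Diamond$

## 4. Conclusions

The consistency theorem of [3] follows from the two facts in (3.1) and a Lipschitz bound on the Laplacian, without locating the perturbed eigenvalues or eigenvectors. Assumption 3.4 enters only through Lemma 3.6. The results therefore hold for any symmetric non-negative weights with $\|W_\epsilon-W_0\|_2=\mathcal O(\epsilon)$, whether or not they have a series expansion. Corollary 3.9(iii) shows in addition that, when the noise level is known, $\tau$ can be chosen without estimating $\epsilon$.

As in [3], the constants depend on the graph and on $\alpha$, and the ground truth must respect the clusters exactly. We have not addressed growing graphs, misspecified ground truth or lower bounds.

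## Appendix A. Proof of Lemmata

### A.1. Proof of Lemma 3.6

For $\epsilon\le1/2$, summing a geometric series gives $\|W_\epsilon-W_0\|_2\le2\epsilon\sup_h\|W^{(h)}\|_2$. The positive entries of $W_0$ thus stay positive for small $\epsilon$, and the other entries stay non-negative by Assumption 3.4. So $L_\epsilon\succeq0$ by (2.2).

The map $W\mapsto L$ in (2.1) is smooth near $W_0$, because either $p=0$ or the degrees of $W_0$ are positive. It is therefore Lipschitz on a small ball around $W_0$, which gives $\|L_\epsilon-L_0\|_2\le\kappa\epsilon$ for small $\epsilon$. $\square$

### A.2. Proof of Lemma 3.7

On symmetric matrices with spectrum in $[0,\Lambda]$, the map $L\mapsto L^\alpha$ is continuous, since by the Weierstrass theorem it is a uniform limit of polynomials. By Lemma 3.6 and (3.1) we may therefore choose $\epsilon_0\in(0,\epsilon_1]$ so that $L_\epsilon^\alpha+B\succeq\frac\lambda2I$ for all $\epsilon\in[0,\epsilon_0]$. This choice does not involve $\gamma$ or $\tau$.

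For $s\ge0$ we have $(1+s/\tau^2)^\alpha\ge\tau^{-2\alpha}s^\alpha$, so diagonalizing $L_\epsilon$ shows that $A\succeq\tau^{-2\alpha}L_\epsilon^\alpha$. Consequently

$$
(C^\ast)^{-1}\succeq\tau^{-2\alpha}L_\epsilon^\alpha+\gamma^{-2}B\succeq\frac1\rho\,(L_\epsilon^\alpha+B)\succeq\frac\lambda{2\rho}\,I.\qquad\square
$$

### A.3. Proof of Lemma 3.8

If $\epsilon=0$ then $A\mathbf u=\mathbf u$, so let $\epsilon>0$. For $s\in[0,\Lambda]$ we have

$$
s^\alpha\le\Lambda^\alpha\delta\,(1+s/\epsilon).
$$

Indeed, $(s/\epsilon)^\alpha\le1+s/\epsilon$ when $\alpha\le1$, and $s^\alpha\le\Lambda^{\alpha-1}s$ when $\alpha\ge1$. It follows that

$$
0\le\Bigl(1+\frac s{\tau^2}\Bigr)^\alpha\le2^\alpha\Bigl(1+\frac{s^\alpha}{\tau^{2\alpha}}\Bigr)\le(2\Lambda)^\alpha\Bigl(1+\frac\delta{\tau^{2\alpha}}\Bigr)\Bigl(1+\frac s\epsilon\Bigr).
$$

Comparing coordinates in an orthonormal basis that diagonalizes $L_\epsilon$, we obtain

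$$
|A\mathbf u|\le(2\Lambda)^\alpha\Bigl(1+\frac\delta{\tau^{2\alpha}}\Bigr)\bigl|\mathbf u+\epsilon^{-1}L_\epsilon\mathbf u\bigr|.
$$

Finally, $|L_\epsilon\mathbf u|=|(L_\epsilon-L_0)\mathbf u|\le\kappa\epsilon|\mathbf u|$, so the last factor is at most $(1+\kappa)|\mathbf u|$. $\square$
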